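\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{paralist}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\eps{\varepsilon}
\def\wp{\operatorname{wp}}
\def\wpe{\operatorname{wp}_\eps}

\title{How Robustly Can a Strong Player Win\\ a Balanced Knockout Tournament?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee, Ibsen-Jensen and Tkadlec showed that the only winning draw of a player in a deterministic knockout tournament can depend on every match. We ask how far such fragility extends to strong players. With $N=2^n$ players, write the best winning probability that a draw can guarantee against errors of size $\eps$ as $(1-\eps)^e$. We bound the worst-case exponent $e$ under each of the three classical conditions that ensure a winning draw in a deterministic tournament.
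(a)~For kings with at least $N/2$ wins it is exactly $N/2+n-1$, for every $\eps\in(0,1)$.
(b)~For superkings it is $\Theta(n^3)$, for every fixed $\eps\in(0,1/2]$.
(c)~For players who lose to nobody with more wins, such as Copeland winners, it lies between $n$ and $O(n\log n)$, for every $\eps\in(0,1)$.
We also determine the worst-case number of crucial matches, which governs the limit $\eps\to0$. It is $N/2+n-1$, $\Theta(n^2)$ and $\Theta(n)$, respectively. Thus for superkings the first-order measure of robustness misses a factor of order $\log N$ in the exponent. All the upper bounds come from polynomial-time algorithms.
\end{abstract}

\section{Introduction}

\noindent{\em Knockout tournaments and draws.}
In a balanced knockout tournament (BKT), a draw places $N=2^n$ players on the leaves of a complete binary tree. Siblings play each other, and winners move up until one reaches the root. An organizer who can predict all the matches may look for a draw that a favorite player $x$ wins~\cite{VAS09}. Deciding whether there is one is NP-complete~\cite{AGMM}.

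\smallskip\noindent{\em Strong players.}
Vassilevska Williams~\cite{W10} proved that each of the following conditions ensures a winning draw.
\begin{compactitem}
\item[(K)] Player $x$ has at least $N/2$ wins and is a {\em king}: whoever beats $x$ loses to some player whom $x$ beats.
\item[(S)] Player $x$ is a {\em superking}: whoever beats $x$ loses to at least $n$ players whom $x$ beats.
\item[(C)] Nobody who beats $x$ has more wins than $x$. This holds for every {\em Copeland winner}, that is, every player with the most wins.
\end{compactitem}

\smallskip\noindent{\em Previous results on robustness.}
Chatterjee, Ibsen-Jensen and Tkadlec~\cite{CIT} allowed each predicted probability to be wrong by $\eps$, and studied the winning probability $\wpe$ that a draw still guarantees. For a winning draw in a deterministic tournament, they showed that $\wpe=1-c\eps+O(\eps^2)$ as $\eps\to0$. Here $c$ counts the {\em crucial} matches, those whose reversal alone makes $x$ lose. They gave an instance where all $N-1$ matches of the only winning draw are crucial. They also named errors that are not small as a direction for further work.

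\smallskip\noindent{\em The question.}
The favorite in that instance has only $n$ wins, the fewest a champion can have. Can the example be strengthened so that the favorite satisfies (K), (S) or (C)? Or does strength always bring a robust draw, even when $\eps$ is a constant?

\smallskip\noindent{\em Our results.}
Throughout, the predictions are deterministic. We write $\wpe=(1-\eps)^e$ and call $e$ the {\em exponent} of the draw. The table gives the value for the best draw in the worst instance.

\begin{center}
\begin{tabular}{lccc}
\hline
Condition & Crucial matches & Exponent & Range of $\eps$\\
\hline
(K) & $N/2+n-1$ & $N/2+n-1$ & $(0,1)$\\
(S) & $\Theta(n^2)$ & $\Theta(n^3)$ & $[80(\log n)/n,\ 1/2]$\\
(C) & $\Theta(n)$ & between $n$ and $O(n\log n)$ & $(0,1)$\\
\hline
\end{tabular}
\end{center}

\begin{compactenum}
\item {\em Examples.} We construct a king with $N/2$ wins whose winning draws all have more than $N/2$ crucial matches. Our main example is a superking whose winning draws all have exponent $\Omega(n^3)$, for $\eps$ in the range shown.
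\item {\em Algorithms.} We compute draws that attain all the upper bounds in the table, for every $\eps\in(0,1)$. So the first example is optimal, the second is optimal up to a constant factor, and neither has an analogue under (C).
\item {\em Consequences.} For $\eps\le1/2$, every deterministic tournament has a draw that guarantees some player a winning probability of $N^{-O(\eps\log\log N)}$. Also, the least number of crucial matches does not determine the best exponent at a fixed $\eps\le 1/2$, even up to a constant factor.
\end{compactenum}
One gap remains: the bounds on the exponent under (C) differ by a factor of order $\log\log N$.

\subsection{Related Work}
The closest works are~\cite{CIT}, whose model we use, and~\cite{W10}, whose conditions we study. Kim, Suksompong and Vassilevska Williams~\cite{KSW} gave a common generalization of the three conditions. Manurangsi and Suksompong~\cite{MS} examined when (K) and (S) remain sufficient in the presence of seeds. These structural results concern the existence of a winning draw, and for an arbitrary winning draw the only general bound on either of our measures is $N-1$. We know of no better earlier bound under any of the three conditions.

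Other treatments of unreliable matches include parameterized algorithms for few uncertain pairs~\cite{BGRS}, manipulation by coalitions~\cite{CMZ}, and formats with redundant games~\cite{EMZ}.

We borrow several standard ideas: the potential function of Erd\H{o}s and Selfridge~\cite{ES}, the maximal transitive chains of Banks~\cite{Banks}, and the low discrepancy of random tournaments, as in Erd\H{o}s and Moon~\cite{EM}. Protecting a player by a subtree of opponents whom it beats is the device behind the robust draw in~\cite[Proposition~2]{CIT}.

\section{Preliminaries}

\subsection{Definitions}
We assume $n\ge2$. Logarithms are to base $2$, and all implied constants are absolute.

\begin{definition}[Comparison matrices]
A {\em comparison matrix} $P$ gives, for distinct players $u,v$, the probability $P_{uv}=1-P_{vu}$ that $u$ wins a match against $v$. Different matches are independent. The letter $P$ always denotes a {\em deterministic} matrix, with entries $0$ and $1$. If $P_{uv}=1$, then $u$ {\em beats} $v$ and $v$ is a {\em victim} of $u$.

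For the distinguished player $x$, let $A$ be the set of its victims and $B$ the set of players who beat it, and let $d=|B|$. The {\em defenders} against $b\in B$ are the players of $A$ who beat $b$. They form the set $K(b)$.
\end{definition}

\begin{definition}[Guarantee and exponent]
Let $\eps\in(0,1)$. An {\em $\eps$-perturbation} is a comparison matrix $P'$ within $\eps$ of $P$ in every entry. For a draw $\sigma$, the {\em guarantee} $\wpe(\sigma)$ is the infimum over all such $P'$ of the probability that $x$ wins. The draw is {\em winning} if $x$ wins it under $P$. In that case its {\em exponent} $e_\eps(\sigma)$ is defined by
\[\wpe(\sigma)=(1-\eps)^{e_\eps(\sigma)}.\]
\end{definition}

A draw that is not winning has guarantee $0$. A winning draw satisfies $n\le e_\eps(\sigma)\le N-1$. For the first inequality, lower the chance of $x$ against each victim to $1-\eps$. For the second, consider the event that no upset occurs.

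\begin{definition}[Crucial matches]
One of the $N-1$ matches played under $P$ in a winning draw $\sigma$ is {\em crucial} if $x$ loses the tournament once the result for that pair is reversed. The number of crucial matches is $c(\sigma)$. The matches of $x$ are crucial, so $c(\sigma)\ge n$.
\end{definition}

\subsection{Previous Results}

\begin{theorem}[\cite{W10}]\label{thm:w}
If $x$ satisfies (K), (S) or (C), then a winning draw exists and can be found in polynomial time.
\end{theorem}

\begin{theorem}[{\cite[Corollary~2]{CIT}}]\label{thm:cit}
For a fixed winning draw, $\wpe(\sigma)=1-c(\sigma)\eps+o(\eps)$ as $\eps\to0$. Equivalently, $c(\sigma)=\lim_{\eps\to0}e_\eps(\sigma)$.
\end{theorem}

\section{Limits of Robustness: Examples}

\subsection{Kings}
Our first example makes each loss of a king cost one extra crucial match. The stronger a player of $B$ is, the weaker its only defender.

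\begin{proposition}[Fragile Kings]\label{prop:king}
For every $0\le d<N/2$ there is a deterministic tournament in which $x$ is a king with $d$ losses, and every winning draw $\sigma$ has $c(\sigma)\ge n+d$ and $e_\eps(\sigma)\ge n+d$ for all $\eps\in(0,1)$.
\end{proposition}

\begin{proof}
Let $B=\{b_1,\dots,b_d\}$ and $A=\{a_1,\dots,a_{N-1-d}\}$. For $i<j$, let $b_i$ beat $b_j$ and let $a_j$ beat $a_i$. Let $a_i$ beat $b_i$ for $i\le d$, and let $b_i$ beat every other player of $A$. Then $x$ is a king.

We show by induction on $i$ that a winning draw pairs $a_i$ with $b_i$ in the first round. Suppose this holds for all smaller indices. Then $b_1,\dots,b_{i-1}$ are eliminated without meeting $b_i$, so $b_i$ must be eliminated by $a_i$. In particular, $a_i$ wins its first match. Its victims are $a_1,\dots,a_{i-1}$ and $b_i$, and all but the last are already paired.

Now give an upset probability $\eps$ to each pair $(a_i,b_i)$ and to each pair $(x,a)$ with $a\in A$. If some $b_i$ survives the first round, then the survivor of least index beats every remaining player with certainty. Hence $x$ wins with probability $(1-\eps)^{d}(1-\eps)^{n}$. The bound on $c(\sigma)$ follows from Theorem~\ref{thm:cit}.
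\end{proof}

\begin{example}
Take $N=64$ and $d=31$, so that (K) holds. For $\eps=0.01$, $0.05$, $0.1$, no draw guarantees more than $0.69$, $0.15$, $0.021$, respectively. A player who beats everybody is guaranteed more than $0.94$, $0.73$, $0.53$.
\end{example}

\subsection{Superkings}
For crucial matches a simple instance suffices. It was used for another purpose in~\cite[Proposition~3.8]{MS}.

\begin{proposition}\label{prop:quad}
There is a deterministic tournament in which $x$ is a superking and every winning draw has at least $n(n+1)/2$ crucial matches.
\end{proposition}

\begin{proof}
Let $|A|=n$, and let every player of $A$ beat every player of $B$. Player $x$ meets the winners of subtrees of heights $0,\dots,n-1$. In a winning draw, each of these subtrees contains exactly one player of $A$, who wins it. Reversing any match of that player inside the subtree hands the subtree to $B$. Together with the matches of $x$, this gives $n+\sum_{h<n}h$ crucial matches.
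\end{proof}

For larger errors, another factor of $n$ can be forced.

\begin{proposition}[Fragile Superkings]\label{prop:cubic}
For every sufficiently large $n$ there is a deterministic tournament in which $x$ is a superking and
\[\wpe(\sigma)\le(1-\eps)^{n^3/4800}\]
for every draw $\sigma$ and every $\eps$ with $80(\log n)/n\le\eps\le1/2$.
\end{proposition}

The idea is that noise in the early rounds spreads out the winner of every subtree. After that, a random-like tournament cannot help any small set of players, whatever the draw. Each player of $A$ will have few victims, so each late match costs it a factor $(1-\eps)^{\Omega(n)}$. The opponents of $x$ must win $\Omega(n^2)$ such matches.

The following standard estimate supplies the random-like tournament.

\begin{lemma}[Low discrepancy]\label{lem:disc}
On any set $B$ of fewer than $N$ players there is a deterministic $P$ with the following property. Let $s\ge1$ be an integer. Let $\mu,\nu$ be nonnegative vectors on $B$ with disjoint supports, each with sum at most $1$ and entries at most $1/s$. Then
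\[\Big|\sum_{u\ne w}\mu(u)\nu(w)\big(P_{uw}-\tfrac12\big)\Big|\le\sqrt{n/s}.\]
\end{lemma}

\begin{proof}
Decide each pair by a fair coin. Let $U,W$ be disjoint sets of size at most $s$. By Hoeffding's inequality, $|\sum_{u\in U,w\in W}(P_{uw}-\frac12)|$ exceeds $\sqrt n\,s^{3/2}$ with probability at most $2\exp(-2ns)$. There are at most $N^{2s}$ such pairs of sets, and $\sum_{s\ge1}2N^{2s}\exp(-2ns)<1$ for $n\ge2$. So for some outcome the bound holds for all $s,U,W$.

The vector $s\mu$ has entries in $[0,1]$ and sum at most $s$. It is therefore a convex combination of indicator vectors of subsets of its support of size at most $s$. The same holds for $s\nu$, and the claim follows by bilinearity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cubic}]
{\em The tournament.}
Let $q=\lceil\sqrt N\rceil$. The set $A$ consists of groups $A_1,\dots,A_q$ of $n$ players each. The other $N-1-nq$ players apart from $x$ form $B$, which we split into groups $B_1,\dots,B_q$ of size at most $q$. Every player of $A_i$ beats every player of $B_i$ and loses to the rest of $B$. Results inside $A$ are arbitrary, and results inside $B$ come from Lemma~\ref{lem:disc}.

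Each $b\in B$ has exactly $n$ defenders, so $x$ is a superking. All victims of a player of $A_i$ lie in $S_i=A\cup B_i$. For large $n$ we have $|S_i|\le(n+1)q\le N^{0.6}$.

\smallskip\noindent{\em The perturbation.}
Fix $\sigma$ and $\eps$, and put
\[k=\lfloor n/10\rfloor,\qquad h_0=\lceil 4n/5\rceil,\qquad \lambda=(1-\eps)^{n/40},\qquad s=\lfloor(1-\eps)^{-k}\rfloor .\]
The bounds on $\eps$ give
\begin{equation}\label{eq:par}
\lambda\le n^{-2},\qquad N^{-0.1}\le\lambda^4,\qquad s\ge\lambda^{-4}/4\ge n.
\end{equation}
The draw determines the only round in which a given pair can meet. Give an upset probability $\eps$ to every pair that can meet in the first $k$ rounds, and leave the other pairs unchanged. Since $\eps\le1/2$, no player wins a subtree of height at least $k$ with probability above $(1-\eps)^k\le1/s$.

\smallskip\noindent{\em Small sets rarely win.}
Fix $S=S_i$. We claim that a subtree of height $h\ge h_0$ that does not contain $x$ is won by a player of $S$ with probability at most $\lambda$.

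Consider any subtree without $x$ of height greater than $k$. Let $\mu$ and $\nu$ be the distributions of the winners of its two halves. Its last match is unperturbed, so its winner lies in $S$ with probability
\[\frac{\mu(S)+\nu(S)}2+\sum_{u\in S,\ w\in B\setminus S}\big(\mu(u)\nu(w)+\nu(u)\mu(w)\big)\big(P_{uw}-\tfrac12\big).\]
By Lemma~\ref{lem:disc}, the terms with $u\in B$ contribute at most $2\sqrt{n/s}$. A term with $u\in A$ is positive only if $u\in K(w)$. As $|K(w)|=n$, these terms contribute at most $n/s\le\sqrt{n/s}$. So the probability exceeds the average over the two halves by at most $3\sqrt{n/s}$.

Apply this repeatedly, from height $h$ down to height $k$. At most $|S|$ of the $2^{h-k}\ge N^{0.7}$ subtrees of height $k$ contain a player of $S$. By~\eqref{eq:par}, the probability in the claim is at most
\[N^{-0.1}+3n\sqrt{n/s}\le\lambda^4+6n^{3/2}\lambda^2\le\lambda\]
for large $n$.

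\smallskip\noindent{\em The opponents of $x$.}
Take a subtree $T$ without $x$ of height $h\ge h_0$. To win $T$, a player $a\in A_i$ must first win its subtree of height $h_0$. It then meets the winners of $h-h_0$ disjoint subtrees of height at least $h_0$. These matches are unperturbed, so all those winners must lie in $S_i$. By the claim and independence, this has probability at most $\lambda^{h-h_0}$.

Summed over the players of $T$, the probabilities of winning their subtrees of height $h_0$ add up to $2^{h-h_0}$. So $T$ is won by a player of $A$ with probability at most $(2\lambda)^{h-h_0}$.

For each $h=h_0,\dots,n-1$, player $x$ meets the winner of such a subtree in an unperturbed match, and needs that winner to be in $A$. These subtrees are disjoint. For large $n$ we have $2\lambda\le\lambda^{1/2}$ and $\binom{n-h_0}2\ge n^2/60$. Hence
\[\wpe(\sigma)\le(2\lambda)^{\binom{n-h_0}2}\le\lambda^{n^2/120}=(1-\eps)^{n^3/4800}.\qedhere\]
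\end{proof}

\section{Algorithms}

This section proves the upper bounds. We do not optimize constants, and some are very large.

\begin{theorem}\label{thm:alg}
Let $P$ be deterministic. The following winning draws can be computed in polynomial time. Each bound on $e_\eps$ holds for all $\eps\in(0,1)$ simultaneously.
\begin{compactenum}[(a)]
\item If $x$ is a king with $d<N/2$ losses: a draw with $c(\sigma)\le n+d$ and $e_\eps(\sigma)\le n+d$.
\item If $x$ is a superking: a draw with $c(\sigma)=O(n^2)$ and $e_\eps(\sigma)=O(n^3)$.
\item If $x$ satisfies (C): a draw $\sigma$ with $e_\eps(\sigma)=O(n\log n)$, and a draw $\sigma'$ with $c(\sigma')=O(n)$.
\end{compactenum}
\end{theorem}

Every choice in the constructions is made by sorting, or by searching through players or pairs of players. The running time is therefore polynomial, and we do not discuss it further.

A {\em bracket} of height $h$ is a draw on $2^h$ of the players. To {\em join} two disjoint brackets of equal size is to let their winners meet. A bracket is {\em $(S,c)$-secure} if, for every $\eps$ and every $\eps$-perturbation, its winner lies in $S$ with probability at least $(1-\eps)^c$. A single player of $S$ is an $(S,0)$-secure bracket.

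A {\em block led by $g$} is a bracket consisting of $g$ and victims of $g$. If its height is $h$, it is $(\{g\},h)$-secure. Given any $s\ge1$ victims of $g$, the largest block that can be formed from them holds $2^h-1\ge s/2$ of them.

\begin{lemma}[Assembly]\label{lem:asm}
Let $g$ beat every player of $S$. Let $T_1,T_2,\dots$ be disjoint brackets without $g$, of total size $2^h-1$, where $T_i$ is $(S,c_i)$-secure. Then they can be combined with $g$ into a $(\{g\},h+\sum_ic_i)$-secure bracket. In it, $g$ meets only winners of the brackets $T_i$.
\end{lemma}

\begin{proof}
Join brackets of equal size until all sizes are distinct. The sizes are then $1,2,\dots,2^{h-1}$. Let $g$ meet their winners in this order. With probability at least $\prod_i(1-\eps)^{c_i}$, every $T_i$ is won by a player of $S$. Given this, $g$ wins each of its $h$ matches with probability at least $1-\eps$.
\end{proof}

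It therefore suffices to cover $B$ by disjoint brackets without $x$ that are $(A,c_i)$-secure. We add the unused players of $A$ as single players and apply Lemma~\ref{lem:asm} to $x$. This gives a draw with exponent at most $n+\sum_ic_i$. A crucial match of this draw is either played by $x$, or lies in a covering bracket whose winner leaves $A$ when the match is reversed.

We also use a well-known counting fact.

\begin{lemma}\label{lem:deg}
For any set $Z$ of players and any $t\ge0$, at most $2t+1$ players of $Z$ have at most $t$ victims in $Z$.
\end{lemma}

\begin{proof}
If there are $p$ such players, the matches among them give $\binom p2\le pt$.
\end{proof}

\subsection{Kings}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(a)]
Assign each player of $B$ to one of its defenders. Consider a defender $a$ with $s\ge1$ assigned players, and let $2^h\le s+1<2^{h+1}$. Form a block led by $a$ with $2^h-1$ of them. If $s=2^h-1$, this block is $(A,s)$-secure.

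Otherwise $s\ge2^h$. Complete the other assigned players to a bracket of size $2^h$, using $2^{h+1}-1-s\le s-1$ players of $A$ to whom nobody was assigned. Join it to the block. If $a$ wins the block, its next opponent is in $A$ or is a victim of $a$. So the result is $(A,h+1)$-secure, and $h+1\le s$.

In both cases we use at most $s$ players of $A$, including $a$. Since $d<|A|$, there are enough of them. The exponent is at most $n+d$, and so is $c(\sigma)$ by Theorem~\ref{thm:cit}.
\end{proof}

\subsection{Superkings}

We cover $B$ in $O(n)$ steps, each of which spends one defender. A defender may need other players of $A$ as its early opponents, but taking them at once could leave later steps without defenders. So we leave those leaves {\em vacant} and fill them at the very end.

For $A'\subseteq A$ and $B'\subseteq B$, give each $b\in B'$ the {\em weight} $2^{-|K(b)\cap A'|}$, and let $\Phi(A',B')$ be the total weight. A superking has $\Phi(A,B)\le d/N<1$. Deleting $a$ from $A'$ doubles the weights of its victims. Hence $\Phi$ does not increase if we also delete victims of $a$ that carry at least half of the weight of all its victims in $B'$.

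Let $m_0=2^{4000}$.

\begin{lemma}[One step]\label{lem:step}
Suppose that $\Phi(A',B')<1$ and $m=|B'|\ge m_0$. Then there is a bracket whose leaves hold a player $a\in A'$, a set $W\subseteq B'$, and $f\ge0$ vacancies, with the following properties.
\begin{compactenum}[(i)]
\item $|W|\ge4m/m_0$ and $\Phi(A'\setminus\{a\},B'\setminus W)<1$.
\item If $f>0$, then the number $D$ of victims of $a$ in $A'$ satisfies
\[D\ge4\sqrt{mm_0}\qquad\text{and}\qquad f\le2|W|\min\Big\{1,\Big(\frac D{8m}\Big)^2\Big\}.\]
\item Once the vacancies are filled with victims of $a$, the bracket is $(\{a\},2n^2)$-secure. At most $2n$ of its matches change its winner when reversed.
\end{compactenum}
\end{lemma}

\begin{proof}
Define $\ell$ by $8m/m_0\le2^\ell<16m/m_0$. Then $\ell\ge3$ and $2^\ell\le m/40$.

\smallskip\noindent{\em Choosing $a$.}
Call a player of $B'$ {\em strong} if it has more than $m/4$ victims in $B'$. By Lemma~\ref{lem:deg}, at least $m/2-1$ players are strong. Since $\Phi<1$, fewer than $m/4$ players of $B'$ have at most $\log m-2$ defenders in $A'$. Let $r(a)$ be the number of strong victims of $a$. Then
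\begin{equation}\label{eq:edges}
\sum_{a\in A'}r(a)\ge\frac m5(\log m-2)>750m.
\end{equation}
Let $D(a)$ be the number of victims of $a$ in $A'$, and put $t(a)=\min\{\lceil r(a)/5\rceil,\ell-1\}$. We claim that some $a\in A'$ has $t(a)\ge1$ and
\begin{equation}\label{eq:good}
t(a)=\ell-1\qquad\text{or}\qquad D(a)\ge8m\,2^{-t(a)/2}.
\end{equation}
Suppose not. Then no player has $t(a)=\ell-1$. For $1\le t\le\ell-2$, Lemma~\ref{lem:deg} shows that at most $16m2^{-t/2}+1\le17m2^{-t/2}$ players have $t(a)=t$, and each of them has $r(a)\le5t$. So $\sum_ar(a)\le85m\sum_{t\ge1}t2^{-t/2}<750m$, contradicting~\eqref{eq:edges}.

Fix such an $a$ and write $t=t(a)$. Let $L$ be the set of its victims in $B'$. Note that $|L|\ge r(a)\ge5t-4$.

\smallskip\noindent{\em Choosing its late opponents.}
Among any five strong players, two have at least $m/40$ common victims in $B'$. Otherwise the five would together have more than $5m/4-10m/40=m$ victims in $B'$. Choose a strong player $g\in L$. Then choose, one after another, $t-1$ disjoint pairs of other strong players of $L$, each pair with at least $m/40$ common victims in $B'$. This is possible because, for $t\ge2$, at least $3t-1\ge5$ candidates remain before each pair is chosen.

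Put $F=2^{\ell-t}-1$ if $t<\ell-1$, and $F=0$ otherwise. For $h\ge\ell-t$, put $u(h)=\max\{2(\ell-h)-1,0\}$. The inequality
\begin{equation}\label{eq:base}
2^h-1\le|L|-u(h)+F
\end{equation}
holds for $h=\ell-t$. For $t<\ell-1$ this follows from $|L|\ge2t-1$. For $t=\ell-1\ge2$ it follows from $|L|-(2t-1)\ge3t-3\ge1$.

Let $h\ge\ell-t\ge1$ be the largest integer satisfying~\eqref{eq:base}. Since $u(h+1)\le u(h)$, maximality gives
\begin{equation}\label{eq:half}
|L|-u(h)\le2(2^h-1).
\end{equation}
If $h<\ell$, we keep $g$ and $\ell-h-1$ of the pairs as {\em leaders}. If $h\ge\ell$, we keep no leaders. In both cases there are $u(h)$ leaders.

\smallskip\noindent{\em The bracket.}
Start with a block of height $h$ led by $a$. Fill it with the players of $L$ that are not leaders, in order of decreasing weight, until it is full or they run out. By~\eqref{eq:base}, the number $f$ of leaves left vacant is at most $F$.

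For $j=h,\dots,\ell-2$, join the current bracket to a {\em pair bracket} of height $j$. This has one leader of a fresh pair in each half, and its other players are common victims of that pair in $B'$. Finally, if $h<\ell$, join the result to a block of height $\ell-1$ in $B'$ led by $g$. When $h<\ell$ the whole bracket has $2^\ell\le m/40$ leaves, so unused victims are always available.

\smallskip\noindent{\em Verification.}
We have $|W|\ge2^\ell-1-F\ge2^{\ell-1}\ge4m/m_0$. The set $W$ contains all the leaders. By~\eqref{eq:half}, it also contains at least half of the weight of the rest of $L$. This proves~(i).

If $f>0$, then $t\le\ell-2$, so $2^t<4m/m_0$. By~\eqref{eq:good}, $D\ge8m2^{-t/2}\ge4\sqrt{mm_0}$. Also $f\le2^{\ell-t}\le2|W|2^{-t}$, and $2^{-t}\le\min\{1,(D/(8m))^2\}$. This proves~(ii).

Each bracket of height $j$ that we attached is $(L,2j)$-secure, and $a$ beats all of $L$. Since $h+\sum_{j<\ell}(2j+1)\le2n^2$, the whole bracket is $(\{a\},2n^2)$-secure.

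Now reverse one match played by neither $a$ nor $g$. The blocks led by $a$ and $g$ keep their winners. In a pair bracket, at least one leader still wins its half. If the other leader also does, then a leader wins the pair bracket. If not, the reversed match lies in the other half, and the surviving leader beats whoever emerges from there. So all the later opponents of $a$ are in $L$, and $a$ still wins. This proves~(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(b)]
Start with $A'=A$ and $B'=B$. While $|B'|\ge m_0$, apply Lemma~\ref{lem:step} and delete $a$ and $W$. While $0<|B'|<m_0$, pick any $a\in A'$ with a victim in $B'$. There is one because $\Phi<1$. Form the largest possible block led by $a$ from its heaviest victims in $B'$, and delete its players. This also preserves $\Phi<1$.

By~(i), once $|B'|=m\ge m_0$, the number of steps still to be made is at most
\begin{equation}\label{eq:steps}
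m_0\Big(1+\frac14\ln\frac m{m_0}\Big)\le\sqrt{mm_0}.
\end{equation}
The left-hand side shows that there are $O(n)$ steps in all.

It remains to fill the vacancies. Number the steps from $1$, and let $m_i$ be the size of $B'$ before step $i$. For a step with vacancies, let $a_i,f_i,D_i$ be as in Lemma~\ref{lem:step}. We treat these steps in order of increasing $D_i$. For step $i$ we use the $D_i$ victims of $a_i$ that belonged to $A'$ at that step.

By~(ii) and~\eqref{eq:steps}, later steps spent at most $D_i/4$ of these players as defenders. By~(ii) again, the vacancies treated so far, including those of step $i$, number at most
\begin{align*}
\sum_{j:\,D_j\le D_i}f_j&\le2\sum_j(m_j-m_{j+1})\min\Big\{1,\Big(\frac{D_i}{8m_j}\Big)^2\Big\}\\
&\le2\int_0^\infty\min\Big\{1,\Big(\frac{D_i}{8y}\Big)^2\Big\}\,dy=\frac{D_i}2 .
\end{align*}
The second inequality holds because the integrand is nonincreasing. So enough victims of $a_i$ are free.

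We have covered $B$ by $O(n)$ disjoint $(A,2n^2)$-secure brackets. Each contains at most $2n$ crucial matches. Lemma~\ref{lem:asm} gives both bounds.
\end{proof}

\subsection{Copeland winners}

Covering a set by blocks may take $\Theta(n)$ leaders, and asking all of them to survive can cost $\Theta(n^2)$ in the exponent. To do better, we let the players to be covered play among themselves first. Their survivor then meets several leaders in turn, and only one of those leaders has to be present.

\begin{lemma}[Relays]\label{lem:relay}
Let $X$ be a set of players, and let $Y_1,\dots,Y_t$ be disjoint nonempty sets outside $X$. Let $g_1,\dots,g_t$ be distinct players outside $\bigcup_jY_j$, and put $S=X\cup\{g_1,\dots,g_t\}$. Suppose that, for some $M\le N$ and every $j$,
\begin{compactitem}
\item $g_j$ beats all of $Y_j$ and at least $70M$ players of $X$;
\item $|Y_j|+\dots+|Y_t|\le(7/8)^{j-1}M$.
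\end{compactitem}
Then there are $O(\log n)$ disjoint $(S,n)$-secure brackets of total size at most $70M$. They contain all the sets $Y_j$ and players $g_j$, and otherwise only players of $X$.
\end{lemma}

\begin{proof}
Since $Y_t$ is nonempty, $t=O(n)$. Split $1,\dots,t$ into consecutive intervals, where an interval that starts at $j$ has length $\lceil j/10\rceil$. The last one may be shorter. There are $O(\log n)$ intervals.

For an interval $J$, pad $\bigcup_{i\in J}Y_i$ with players of $X$ to the next power of two. Call the resulting bracket the {\em core}. For each $i\in J$ in turn, join the current bracket to a block of the same size, led by $g_i$ and filled from $X$.

If $J$ starts at $j$, the final size is at most
\[2(7/8)^{j-1}M\cdot2^{1+(j-1)/10}\le4M(0.94)^{j-1}.\]
These sizes sum to less than $70M$. So, after placing all the $g_i$ and $Y_i$, we can fill the other leaves greedily.

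Condition on the winner $u$ of the core. All players of the bracket outside the core lie in $S$, so we are done if $u\in X$. Otherwise $u\in Y_i$ for some $i\in J$. With probability at least $(1-\eps)^n$, player $g_i$ wins its block and then beats $u$, should $u$ get that far. In this event the winner lies in $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(c)]
A player $b\in B$ with $p$ victims in $B$ has $1+|A|-|K(b)|+p$ wins. So (C) says that
\begin{equation}\label{eq:cop}
\text{every $b\in B$ has more defenders than it has victims in $B$.}
\end{equation}
In particular, $x$ is a king. If $d$ is at most an absolute constant, then part~(a) applies, or else $N\le2d$ and the draw from Theorem~\ref{thm:w} will do. So assume that $d$ is large.

Choose $z\in B$ with at least $(d-1)/2$ victims in $B$. Then $|K(z)|\ge d/2$. Let $X$ consist of $\lfloor d/10\rfloor$ of these victims, and put $R=B\setminus(X\cup\{z\})$. Let $\gamma=10^{-6}$ and $M=\gamma d$, so that $142M\le|X|/100$.

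\smallskip\noindent{\em Step 1: shrinking $R$.}
Call $a\in A$ {\em rich} if it has at least $3d$ victims in $A$. By Lemma~\ref{lem:deg}, at most $7d$ players of $A$ are not rich. While $m=|R|>M$, we build a bracket that uses one player of $A$ and removes at least $\gamma^2d/210$ players from $R$. There are thus at most $210/\gamma^2=O(1)$ repetitions.

At least $m/3$ players of $R$ have more than $m/4$ victims in $R$. By~\eqref{eq:cop}, each of them has at least $m/5$ unused defenders. There are two cases.
\begin{compactitem}
\item One of them, $b$, has an unused rich defender $a$. Form a block in $R$ led by $b$, of size between $m/8$ and $m/4$. Join it to a block led by $a$ whose other leaves are vacant for now.
\item None of them has an unused rich defender. By averaging, some unused defender has at least $m^2/(105d)$ victims in $R$. Form a block led by it with at least half of them.
\end{compactitem}
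Once filled, each of these brackets is $(A,2n)$-secure. Together they have at most $d$ vacancies.

Now $|R|\le M$. Let $R_1$ consist of the players of $R$ who beat at least $\frac34|X|$ players of $X$, and let $R_2=R\setminus R_1$.

\smallskip\noindent{\em Step 2: covering $R_1$.}
Skip this step if $R_1$ is empty. Put $Z_1=R_1$. Given a nonempty $Z_j$, choose $g_j\in Z_j$ that beats at least half of the other players of $Z_j$. Let $Y_j$ be the set of its victims in $Z_j$, and let $Z_{j+1}$ be the set of players of $Z_j$ who beat it. Let $y=g_{t+1}$ be the last player chosen. Then $y$ beats $g_1,\dots,g_t$ and all of $Y_{t+1}$. Moreover $|Z_j|\le2^{1-j}M$, and $Y_1,\dots,Y_t$ are nonempty.

Let $X_y$ be the set of victims of $y$ in $X$. Each $g_j$ beats at least $|X|/2\ge70M$ players of $X_y$. Apply Lemma~\ref{lem:relay} to $X_y$, $Y_1,\dots,Y_t$ and $g_1,\dots,g_t$. Add the players of $Y_{t+1}$ as single players, which brings the total size to at most $71M$. Then add single players of $X_y$ until the total size is one less than a power of two.

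Lemma~\ref{lem:asm} gives a $(\{y\},O(n\log n))$-secure bracket of size at most $142M$ that contains $R_1$. By~\eqref{eq:cop}, $y$ has at least $\frac34|X|$ defenders. So we can join this bracket to one made entirely of unused defenders against $y$. The result is $(A,O(n\log n))$-secure.

\smallskip\noindent{\em Step 3: covering $R_2$.}
Let $X'$ be the unused part of $X$, so $|X\setminus X'|\le|X|/100$. Call a player of $X'$ {\em eligible} if it has more than $70M$ victims in $X'$. By Lemma~\ref{lem:deg}, at most $140M+1\le|X|/100$ players of $X'$ are not eligible. Hence each player of $R_2$ loses to at least $|X|/8$ eligible players.

By averaging, we can repeatedly choose an eligible player who beats at least an eighth of the part of $R_2$ not yet covered. These players and the sets they cover satisfy the hypotheses of Lemma~\ref{lem:relay} for $X'$. So $R_2$ is covered by $O(\log n)$ brackets that are $(X',n)$-secure and have total size at most $70M$.

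\smallskip\noindent{\em Step 4: covering $X'$ and $z$.}
Let $s=|X'|+|R_2|$ and $2^h\le s+1<2^{h+1}$. Then $2^h-1\ge s/2\ge70M$. So the brackets of Step~3, together with some single players of $X'$, have total size $2^h-1$. Assemble them with $z$ by Lemma~\ref{lem:asm}.

Fewer than $2^h$ players of $X'$ remain. Complete them to a bracket of size $2^h$ using defenders against $z$, and join it to the bracket of $z$. Join the result to a bracket of $2^{h+1}$ further defenders against $z$. This needs at most $3(s+1)\le0.31d$ defenders, and at least $d/2-142M-O(1)$ are unused.

Suppose that $z$ wins its own bracket. Its next opponent is in $X'$ or in $A$. So with probability at least $1-\eps$, that match is won by a player of $A\cup\{z\}$. If $z$ advances, it loses the last match with probability at least $1-\eps$. The whole bracket is therefore $(A,O(n\log n))$-secure.

\smallskip\noindent{\em The draw $\sigma$.}
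Fewer than $d$ players of $A$ have been used, and there are at most $d$ vacancies. Each rich player has at least $3d$ victims in $A$, so the vacancies can be filled greedily. Now $B$ is covered by $O(1)$ brackets that are $(A,O(n\log n))$-secure, and Lemma~\ref{lem:asm} gives $\sigma$.

\smallskip\noindent{\em The draw $\sigma'$.}
Replace Steps~2 and~3 as follows. Put each $b\in R_1$ in a bracket of size four with three of its defenders. Put each $b\in R_2$ in a bracket of size four with three players of $X$ who beat it. Each $b$ has at least $|X|/4$ candidates, and these brackets have total size at most $4M$. So they can be chosen disjoint from each other and from those of Step~1. Then carry out Step~4 with $X'=X$, and finish as before.

A single reversal cannot make $b$ win its bracket of size four. So every crucial match is played by $x$, by $z$, or by one of the $O(1)$ leaders from Step~1. Hence $c(\sigma')=O(n)$.
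\end{proof}

\subsection{Consequences}

For a given condition, let $c^*(n)$ be the maximum of $\min_\sigma c(\sigma)$ over all deterministic $n$-round instances that satisfy it. The minimum is over winning draws. Define $e^*_\eps(n)$ from $e_\eps$ in the same way.

\begin{corollary}
The following bounds hold.
\begin{compactenum}[(a)]
\item Under (K), $c^*(n)=e_\eps^*(n)=N/2+n-1$ for all $\eps\in(0,1)$.
\item Under (S), $c^*(n)=\Theta(n^2)$, and $e_\eps^*(n)=\Theta(n^3)$ uniformly for $80(\log n)/n\le\eps\le1/2$.
\item Under (C), $c^*(n)=\Theta(n)$, and $n\le e^*_\eps(n)=O(n\log n)$ for all $\eps\in(0,1)$.
\end{compactenum}
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:alg}. The lower bounds follow from Proposition~\ref{prop:king} with $d=N/2-1$, from Propositions~\ref{prop:quad} and~\ref{prop:cubic}, and from the general bounds $c(\sigma)\ge n$ and $e_\eps(\sigma)\ge n$.
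\end{proof}

Every tournament has a Copeland winner, and $1-\eps\ge2^{-2\eps}$ for $\eps\le1/2$. So Theorem~\ref{thm:alg}(c) limits how fragile a tournament can be for all its players at once.

\begin{corollary}
Every deterministic tournament has a player and a draw with $\wpe\ge N^{-O(\eps\log\log N)}$ for all $\eps\in(0,1/2]$.
\end{corollary}

Finally, we apply Theorem~\ref{thm:alg}(b) to the instance of Proposition~\ref{prop:cubic}. This shows that the first-order analysis of~\cite{CIT}, which is stated there for small errors, cannot be extrapolated to constant errors by raising $1-\eps$ to the number of crucial matches.

\begin{corollary}
For every fixed $\eps\in(0,1/2]$ and all large $n$, there is a deterministic tournament with a superking that has a winning draw with $O(n^2)$ crucial matches, although every draw has guarantee at most $(1-\eps)^{\Omega(n^3)}$.
\end{corollary}

\section{Conclusion}
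The three classical conditions for winning a deterministic BKT offer very different protection against errors. For fixed $\eps\le1/2$, the worst-case exponent is linear in $N$ for kings with $N/2$ wins, cubic in $\log N$ for superkings, and nearly linear in $\log N$ for Copeland winners. We leave three questions open:
(a)~whether the factor $\log\log N$ is needed under (C);
(b)~how the exponent for superkings passes from $n^2$ to $n^3$ as $\eps$ grows to order $(\log n)/n$; and
(c)~which conditions give comparable guarantees when the predictions themselves are probabilistic.

\end{document}
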